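# MULTI-CATEGORY SUPPORT VECTOR MACHINES, UNIQUENESS AND SOLUTION PATH

Claude

*Autonomous unpublished manuscript*

**Abstract:** Theorem 1 of Wang and Shen (2006) asserts that, for continuously distributed inputs, the $L_1$-norm multi-category support vector machine (L1MSVM) almost surely has a unique, piecewise linear solution path. This cannot be proved at full strength, because uniqueness is false for every number of classes $k\ge3$. We give a counterexample, and a short proof of a corrected theorem. The corrected theorem provides a piecewise linear path for all data, and a sharp bound on the dimension of the solution set. It also recovers the whole original conclusion in three cases. First, for $k=2$, no additional assumption is needed. Second, for any $k$, it suffices to perturb the input of each hinge term separately. Third, for any $k$, the conclusion holds for L1MSVM itself in large samples from mutually absolutely continuous classes.

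**Key words and phrases:** Counterexample, hinge loss, $L_1$-norm, maximal rank, regularization path, uniqueness.

## 1. Introduction

Support vector machines with an $L_1$-norm constraint select features while they classify. Zhu, Rosset, Hastie and Tibshirani (2003) computed the binary solution as a function of the tuning parameter $s$. Wang and Shen (2006) treated $k$ classes, with the loss of Lee, Lin and Wahba (2004). Let $t^*$ be the smallest $L_1$-norm of a minimizer of the loss. Their Theorem 1 states that an absolutely continuous input distribution on $\mathbb R^{p+1}$ implies the following property.

**(U)** *With probability one, the solution $\hat w(s)$ is unique for $0\le s<t^*$ and is piecewise linear in $s$.*

Piecewise linearity is well understood through parametric linear programming; see Bertsimas and Tsitsiklis (1997), Rosset and Zhu (2007) and Yao and Lee (2014). Uniqueness is more delicate. Tibshirani (2013) proved it for continuous designs and differentiable, strictly convex losses. Mousavi and Shen (2018) characterized it at a given point for piecewise linear problems. It also holds after almost every linear perturbation of a convex objective (see Drusvyatskiy and Lewis (2010)). None of these results gives (U), and we know of no other proof or earlier correction of that statement.

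In fact the statement is false for $k\ge3$, so our aim is a simple proof of what remains true. We obtain uniqueness from one duality step and a rank lemma of Flanders (1962), whose short proof is included. The idea of comparing two minimizers by varying the data appears in Cox (2019), for objectives that are differentiable in the data. For piecewise linearity we use the standard interpolation argument of parametric programming. This removes both the continuity proof and the auxiliary program for the path derivative used by Wang and Shen.

Section 2 sets up the problem. Section 3 states the corrected theorem and its consequences, Section 4 presents the counterexamples, and Section 5 concludes. Proofs are collected in the Appendix.

## 2. Methodology

The sample consists of labels $y_i\in\{1,\ldots,k\}$ and inputs $x_i=(x_{i0},\ldots,x_{ip})^T$, $i=1,\ldots,n$. Coordinate $0$ carries the intercept. Wang and Shen take $x_{i0}=1+\sigma u_i$, with $u_i$ independent and uniform on $[0,1]$.

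Let $W$ be the space of $w=(w_1,\ldots,w_k)$ with $w_c\in\mathbb R^{p+1}$ and $\sum_cw_c=0$. Put
$$\|w\|=\sum_{c=1}^k\sum_{j=1}^p|w_{c,j}|,\qquad B_s=\{w\in W:\|w\|\le s\},\qquad I=\{(i,c):c\ne y_i\}.$$
It is convenient to let each hinge term have its own input. A *design* is an array $x=(x_i^c)_{(i,c)\in I}$ of vectors in $\mathbb R^{p+1}$, and the problem is
$$\min_{w\in B_s}l(w),\qquad l(w)=\sum_{(i,c)\in I}[x_i^c\cdot w_c+1]_+.\tag{2.1}$$
L1MSVM is the case $x_i^c=x_i$.

Write $V(s)$ for the value of (2.1) and $S(s)$ for its solution set. The minima defining $V(s)$, $\min_Wl$ and $t^*$ are attained, since they are feasible linear programs bounded below. Hence $s<t^*$ if and only if $V(s)>\min_Wl$.

For $\alpha\in[0,1]^I$, define
$$L(w,\alpha)=\sum_{(i,c)\in I}\alpha_{i,c}(x_i^c\cdot w_c+1)\le l(w).$$
By linear programming duality, some $\alpha\in[0,1]^I$ satisfies $\min_{B_s}L(\cdot,\alpha)=V(s)$. We call it a *multiplier* at $s$. If $s<t^*$, then $V(s)>0$, so $\alpha\ne0$.

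For $w\in S(s)$ we have $V(s)\le L(w,\alpha)\le l(w)=V(s)$. Thus every solution minimizes $L(\cdot,\alpha)$ over $B_s$, and satisfies
$$\alpha_{i,c}=1\ \text{ if }\ x_i^c\cdot w_c>-1,\qquad \alpha_{i,c}=0\ \text{ if }\ x_i^c\cdot w_c<-1.\tag{2.2}$$
Setting $\alpha_{i,y_i}=0$, we regard $\alpha$ as an $n\times k$ matrix. Let $r(\alpha)$ be its rank after a row of ones is appended.

## 3. Solution Path

**Theorem 1.** *Let $k\ge2$.*

(a) *For every design there is a continuous, piecewise linear function $\hat w$ on $[0,\infty)$, with finitely many pieces, such that $\hat w(s)\in S(s)$ for all $s$.*

(b) *Suppose that, given the labels, the design has a density on a linear space $H$ of designs. Then with probability one, for all $s\ge0$, all multipliers $\alpha$ at $s$, and all $w,w'\in S(s)$,*
$$\sum_{(i,c)\in I}\alpha_{i,c}\,h_i^c\cdot(w_c-w_c')=0\qquad\text{for every }h\in H.\tag{3.1}$$

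By (a), property (U) holds as soon as its uniqueness clause does. Our first consequence uses only the hypothesis of Wang and Shen.

**Corollary 1.** *Consider L1MSVM, and suppose that $(x_1,\ldots,x_n)$ has a density. With probability one, for all $s<t^*$ and all multipliers $\alpha$ at $s$,*
$$\dim S(s)\le(k-r(\alpha))(p+1)\le(k-2)(p+1).\tag{3.2}$$
*In particular,* (U) *holds when $k=2$.*

Theorem 2 below shows that, for $p=k-1$, the last bound is attained with positive probability. The next two results recover (U) for arbitrary $k$. The first extends the perturbation device of Wang and Shen, and the second leaves their estimator unchanged.

**Corollary 2.** *Suppose that the vectors $x_i^c$, $(i,c)\in I$, have a joint density, and that all $x_{i0}^c>0$. Then* (U) *holds for* (2.1), *for all $k$, $n$ and $p$.*

**Corollary 3.** *Consider L1MSVM with $k$ and $p$ fixed, and with i.i.d. pairs $(x_i,y_i)$ such that $1\le x_{i0}\le1+\sigma$. Suppose that every class has positive probability, and that the class-conditional laws of the input have densities and are mutually absolutely continuous. Then with probability one, for all sufficiently large $n$, the solution is unique and piecewise linear on $[0,t^*)$.*

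**Remark A.** Corollary 1 gives a test for uniqueness at a computed solution $w$. Suppose that $k-1$ of the classes each contain an observation with $x_i\cdot w_c>-1$ for all $c\ne y_i$. By (2.2), the corresponding rows of $\alpha$ consist of ones, except for a zero at $y_i$. Hence $r(\alpha)=k$.

**Remark B.** Corollary 2 applies to arbitrary features $z_i\in\mathbb R^p$, even discrete or repeated ones. Take $x_i^c=(1,z_i)+\sigma u_i^c$, with $u_i^c$ independent and uniform on $[0,1]^{p+1}$. This modifies L1MSVM, but $\sigma>0$ may be arbitrarily small.

## 4. Counterexamples

### 4.1. A numerical example

Take $k=n=3$, $p=2$, $y_i=i$, and
$$x_1=(1,2,-1),\qquad x_2=(1,-1,2),\qquad x_3=(1,0,0).$$
On $B_s$, the zero-sum constraint gives $|w_{3,1}|+|w_{3,2}|\le s/2$. Therefore
$$l(w)\ge\sum_{c=1}^2(x_3\cdot w_c+1)+\frac12\sum_{i=1}^2(x_i\cdot w_3+1)=3+\frac{w_{3,1}+w_{3,2}}2\ge3-\frac s4.$$
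The point $w_1=(-1,3,0)$, $w_2=(-1,0,3)$, $w_3=(2,-3,-3)$ has loss $0$ and norm $12$, so $t^*=12$. For every $\delta\in[0,1/2]$, the point
$$w_1=(-\tfrac12,\,2-\delta,\,\delta),\qquad w_2=(-\tfrac12,\,\delta,\,2-\delta),\qquad w_3=(1,-2,-2)$$
has norm $8$ and loss $1$. All these points are therefore solutions at $s=8<t^*$. They also differ as classifiers: the input $(1,0.4,0)$ is assigned to class 1 when $\delta=0$, and to class 3 when $\delta=1/2$.

The example locates the gap in the original proof. There, a direction $u$ that leaves the active equations and the loss unchanged is declared to be zero, because the coefficients of the change in loss are continuous random variables. But these coefficients can repeat across classes. Here the change in loss is $x_3\cdot(u_1+u_2)$, which vanishes for $u=(v,-v,0)$ whatever the value of $x_3$.

### 4.2. Failure with positive probability

A single design is a null event, so we must show that the failure survives perturbation of the inputs.

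**Theorem 2.** *Let $k\ge3$, $n\ge k$, $p\ge k-1$ and $y_i=\min(i,k)$. There are inputs $\bar x_1,\ldots,\bar x_n$, with $\bar x_{i0}=1$, that have the following property. If $2(k-1)<\bar s<2k(k-1)$, then for all $(x_1,\ldots,x_n,s)$ in a neighborhood of $(\bar x_1,\ldots,\bar x_n,\bar s)$, L1MSVM satisfies*
$$s<t^*\qquad\text{and}\qquad\dim S(s)\ge k(k-2).$$

For instance, sample independently from $k$ nondegenerate Gaussian classes of positive probability, and set $x_{i0}=1+\sigma u_i$ with any $\sigma>0$. The input law is absolutely continuous on $\mathbb R^{p+1}$. With positive probability the labels are as in Theorem 2 and the inputs lie in the required neighborhood. Hence (U) fails, even at the single fixed value $s=\bar s$.

## 5. Conclusions

L1MSVM always admits a piecewise linear solution path. Continuity of the input distribution makes that path almost surely unique below $t^*$ for two classes, but not for more, because each observation then enters several hinge terms. Identity (3.1) limits the resulting ambiguity, and shows that separate perturbations, or a large sample from overlapping classes, remove it.

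## Appendix

The following lemma is due to Flanders (1962); see also de Seguins Pazzis (2013, Lemma 2.3).

**Lemma.** *Let $A$ and $B$ be linear maps between two finite-dimensional real spaces, with $\operatorname{rank}(A+tB)\le\operatorname{rank}A$ for all real $t$. If $Ad=0$, then $Bd\in\operatorname{im}A$.*

**Proof.** Let $Av_1,\ldots,Av_\rho$ be a basis of $\operatorname{im}A$. If $Bd\notin\operatorname{im}A$, then $(A+tB)v_1,\ldots,(A+tB)v_\rho,Bd$ are independent at $t=0$, and hence for small $t\ne0$. Since $Bd=(A+tB)(d/t)$, the rank of $A+tB$ exceeds $\rho$, a contradiction. $\square$

**Proof of Theorem 1.**

*Piecewise linearity.* The epigraph of $V$ is a projection of the polyhedron
$$\{(w,s,v):w\in W,\ \|w\|\le s,\ l(w)\le v\},$$
so it is a polyhedron. Thus there are $0=s_0<\cdots<s_N=t^*$ such that $V$ is affine between consecutive points and constant after $t^*$.

Choose any $\hat w(s_j)\in S(s_j)$, interpolate linearly, and keep $\hat w$ constant after $t^*$. Convexity of $\|\cdot\|$ and $l$ gives $\|\hat w(s)\|\le s$ and $l(\hat w(s))\le V(s)$. This proves (a).

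*The identity.* The set $B_s$ is defined in $W$ by the inequalities $\sum_{c}\sum_{j\ge1}\pm w_{c,j}\le s$, whose left sides do not depend on $s$. So, over all $s$, only finitely many subspaces $T=\operatorname{span}(F-F)$ arise from faces $F$ of $B_s$, including $B_s$ itself. For each such $T$, each $E,G\subseteq I$ and each $h\in H$, define
$$M(h):T\to\mathbb R^E\times\mathbb R,\qquad M(h)d=\Big((h_i^c\cdot d_c)_{(i,c)\in E},\ \sum_{(i,c)\in G}h_i^c\cdot d_c\Big).$$
This map is linear in $h$. Its rank equals its maximum over $H$ outside the zero set of a nonzero polynomial, namely a suitable minor. Hence, with probability one, $M(x)$ has maximal rank for all the finitely many triples $(T,E,G)$. Fix such an $x$.

Given $s$ and $\alpha$, let $F$ be the face of $B_s$ on which $L(\cdot,\alpha)$ is minimal. Take
$$T=\operatorname{span}(F-F),\qquad E=\{(i,c):0<\alpha_{i,c}<1\},\qquad G=\{(i,c):\alpha_{i,c}=1\},$$
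and put $a=((\alpha_{i,c})_{(i,c)\in E},1)$. Then
$$a^TM(h)d=\sum_{(i,c)\in I}\alpha_{i,c}\,h_i^c\cdot d_c\qquad(d\in T).$$
Since $L(\cdot,\alpha)$ is constant on $F$, we have $a^TM(x)=0$.

Now let $d=w-w'$. Both solutions lie in $F$, so $d\in T$. The coordinates of $M(x)d$ indexed by $E$ vanish by (2.2). The last coordinate then vanishes because $a^TM(x)d=0$. The Lemma gives $M(h)d\in\operatorname{im}M(x)$ for every $h\in H$. Therefore $a^TM(h)d=0$, which is (3.1). $\square$

**Proof of Corollary 1.** Conditioning on a label vector of positive probability preserves absolute continuity. So Theorem 1 applies with $H=\{h:h_i^c\text{ does not depend on }c\}$.

For $d=w-w'$, identity (3.1) says that $\sum_c\alpha_{i,c}d_c=0$ for each $i$. Also $\sum_cd_c=0$. Thus each of the $p+1$ vectors $(d_{1,j},\ldots,d_{k,j})$ lies in a fixed space of dimension $k-r(\alpha)$. If $s<t^*$, then $\alpha$ has a nonzero row. That row has a zero entry, so $r(\alpha)\ge2$. $\square$

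**Proof of Corollary 2.** Let $H$ be the space of all designs. Then (3.1) gives $\alpha_{i,c}(w_c-w_c')=0$ for all $(i,c)$. It suffices to show that no column of $\alpha$ is zero.

The intercepts are restricted only by their zero sum, and $L(\cdot,\alpha)$ is bounded below on $B_s$. Hence
$$\sum_{i:y_i\ne c}\alpha_{i,c}x_{i0}^c\quad\text{does not depend on }c.\tag{A.1}$$
For $s<t^*$ we have $\alpha\ne0$, so this sum is positive for one $c$, and therefore for all. $\square$

**Proof of Corollary 3.** By Corollary 1, it suffices to show that $r(\alpha)=k$ for all large $n$, uniformly in $s$ and $\alpha$.

Let $\mathcal C$ consist of the subsets of $\mathbb R^{p+1}$ defined by at most $k$ strict linear inequalities. The sets $C\times\{c\}$, $C\in\mathcal C$, form a class of finite VC dimension. By Vapnik and Chervonenkis (1971), their sample frequencies almost surely converge uniformly to their probabilities. We work on this event. Since the input law is absolutely continuous with respect to each class-conditional law, we obtain the following.

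$(*)$ For each $\epsilon>0$ there is $\eta>0$ such that, for all large $n$, every $C\in\mathcal C$ of probability at least $\epsilon$ contains at least $\eta n$ observations from each class.

Take $w\in S(s)$. For $Q\subseteq\{1,\ldots,k\}$, let $C_Q$ be the set of $z$ with $z\cdot w_c>-1$ for $c\in Q$ and $z\cdot w_c<-1$ for $c\notin Q$. These cells have total probability one, and $C_\emptyset$ is empty because $\sum_cw_c=0$. By (2.2), if $x_i\in C_Q$, then row $i$ of $\alpha$ is the indicator of $Q\setminus\{y_i\}$.

Some cell has probability at least $2^{-k}$. By $(*)$ with $\epsilon=2^{-k}$, some column of $\alpha$ has sum at least $\eta n$. By (A.1), which holds for every design, each column has sum at least $\gamma n$, where $\gamma=\eta/(1+\sigma)$.

Fix $c$. By (2.2), at least $\gamma n$ observations lie in $\{z:z\cdot w_c\ge-1\}$. For large $n$, uniform convergence shows that this set has probability at least $\gamma/2$. So some $C_Q$ with $c\in Q$ has probability at least $2^{-k-1}\gamma$. By $(*)$ again, it contains observations from every class.

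The indicator of $Q\setminus\{c\}$ is then a row of $\alpha$. The indicator of $Q$ is either a row of $\alpha$ or the row of ones. Their difference is the $c$th unit vector, and $c$ was arbitrary, so $r(\alpha)=k$. None of the thresholds for $n$ depends on $s$, $w$ or $\alpha$. $\square$

**Proof of Theorem 2.** Put $m=k-1\ge2$. Let $e_0,\ldots,e_p$ be the unit vectors of $\mathbb R^{p+1}$, and let $e=e_1+\cdots+e_m$. Define
$$\bar x_i=e_0+ke_i-e\quad(i\le m),\qquad\bar x_k=e_0,\qquad\bar x_i=e_0-e\quad(i>k).$$
Restricted to coordinates $0,\ldots,m$, the vectors $\bar x_1,\ldots,\bar x_m,e$ form a basis. Indeed, $\sum_{i\le m}\bar x_i=me_0+e$, so their span contains $e_0$, and hence $e_1,\ldots,e_m$. The basis property persists for nearby inputs.

*A lower bound.* There are unique $\beta_1,\ldots,\beta_m,\lambda$, continuous in the inputs, such that $g=\sum_{i\le m}\beta_ix_i-x_k$ agrees with $\lambda e$ in coordinates $0,\ldots,m$. At $\bar x$ we have $\beta_i=\lambda=1/m$, and $g_j=0$ for $j>m$. So, near $\bar x$,
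$$0<\beta_i<1,\qquad\lambda>0,\qquad g_0=0,\qquad |g_j|\le\lambda\ \text{ for all }j.$$
For $w\in B_s$, the zero-sum constraint gives $\sum_{j\ge1}|w_{k,j}|\le s/2$. Therefore
$$\begin{aligned}l(w)&\ge\sum_{c\le m}(x_k\cdot w_c+1)+\sum_{i\le m}\beta_i(x_i\cdot w_k+1)\\&=m+\sum_{i\le m}\beta_i+g\cdot w_k\ \ge\ m+\sum_{i\le m}\beta_i-\frac{\lambda s}2.\end{aligned}\tag{A.2}$$

*Equality.* Suppose that $w\in W$ vanishes in coordinates $j>m$, that
$$x_i\cdot w_k=-1\quad(i\le m),\qquad e\cdot w_k=-s/2,\tag{A.3}$$
and that, for each $c\le m$,
$$w_{c,j}>0\quad(1\le j\le m),\qquad x_k\cdot w_c>-1,\qquad x_i\cdot w_c<-1\quad(i\ne c,k).\tag{A.4}$$
Then $\|w\|=s$, and both inequalities in (A.2) are equalities. Hence $w\in S(s)$.

Write $\bar s=2mt$, where $1<t<k$, and choose $0<\delta<(t-1)/m$. Set
$$\bar w_c=\frac{1-t}m\,e_0+(t-m\delta)e_c+\delta e\quad(c\le m),\qquad\bar w_k=(t-1)e_0-te.$$
This point lies in $W$ and satisfies (A.3) at $(\bar x,\bar s)$. It also satisfies (A.4), since $t-m\delta>0$ and, for $c\le m$,
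$$\bar x_i\cdot\bar w_c+1=\begin{cases}k\{\delta-(t-1)/m\}<0,&i\le m,\ i\ne c,\\(k-t)/m>0,&i=k,\\-k(t-1)/m<0,&i>k.\end{cases}$$

*Stability.* By the basis property, (A.3) determines $w_k$ continuously in $(x,s)$ near $(\bar x,\bar s)$. Let $w_1,\ldots,w_{m-1}$ vary freely in coordinates $0,\ldots,m$ near $\bar w_1,\ldots,\bar w_{m-1}$, and determine $w_m$ by the zero sum. The strict inequalities (A.4) persist. Thus
$$\dim S(s)\ge(m-1)(m+1)=k(k-2).$$
Finally, throughout this neighborhood $V(s)$ equals the last expression in (A.2), which strictly decreases in $s$. Hence $V(s)>\min_Wl$, that is, $s<t^*$. $\square$

## References

Bertsimas, D. and Tsitsiklis, J. N. (1997). *Introduction to Linear Optimization*. Athena Scientific, Belmont, Massachusetts.

Cox, G. (2019). Almost sure uniqueness of a global minimum without convexity. arXiv:1803.02415.

de Seguins Pazzis, C. (2013). Local linear dependence seen through duality I. arXiv:1306.1845.

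Drusvyatskiy, D. and Lewis, A. S. (2010). Generic nondegeneracy in convex optimization. arXiv:1005.1082.

Flanders, H. (1962). On spaces of linear transformations with bounded rank. *J. London Math. Soc.* **37**, 10-16.

Lee, Y., Lin, Y. and Wahba, G. (2004). Multicategory support vector machines: theory and application to the classification of microarray data and satellite radiance data. *J. Amer. Statist. Assoc.* **99**, 67-81.

Mousavi, S. and Shen, J. (2018). Solution uniqueness of convex piecewise affine functions based optimization with applications to constrained $\ell_1$ minimization. arXiv:1711.05882.

Rosset, S. and Zhu, J. (2007). Piecewise linear regularized solution paths. *Ann. Statist.* **35**, 1012-1030.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electron. J. Statist.* **7**, 1456-1490.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16**, 264-280.

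Wang, L. and Shen, X. (2006). Multi-category support vector machines, feature selection and solution path. *Statist. Sinica* **16**, 617-633.

Yao, Y. and Lee, Y. (2014). Another look at linear programming for feature selection via methods of regularization. *Statist. Comput.* **24**, 885-905.

Zhu, J., Rosset, S., Hastie, T. and Tibshirani, R. (2003). 1-norm support vector machines. *Adv. Neural Inf. Process. Systems* **16**, 49-56.
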